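# Polynomial Growth Laws for Identification With Effective Secrecy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The growth of effectively secret identification codes is determined in a regime where their capacity is zero. The wiretap channel is discrete and memoryless, the eavesdropper's channel has linearly independent rows, and the default input has full support. At that input, the legitimate channel is nontrivial but strictly noisier than the eavesdropper's. The error probabilities and the stealth divergence $\delta$ are fixed, and there is no key. Unless $\delta$ belongs to a discrete sequence of thresholds, the number of bits that can be identified in $n$ channel uses is either $O(\log n)$ or $\Theta(n^d)$ for an integer $d\ge1$. The thresholds are characterized by an optimization problem that does not involve $n$. For equal error probabilities, they are given explicitly up to an additive constant, and every sufficiently large exponent $d$ occurs.

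## I. Introduction

In many communication tasks, the receiver needs less than the whole message. In identification (ID) [1], Bob only tests whether Alice's message equals one that he has chosen. With randomized encoding, the message length can then grow exponentially in the block length $n$. This remains true under a secrecy constraint whenever the secrecy capacity is positive [2].

Effective secrecy [3] additionally requires that the observation of an adversary, Willie, resemble a default distribution. ID under this requirement was introduced in [4]. Rosenberger, Ibrahim, Bash, Deppe, Ferrara and Pereg [5], [6] bounded its capacity and showed that it is positive when some prefix channel gives Bob an advantage over Willie. They also noted that zero capacity leaves room for slower growth, although communication with a weaker Bob becomes impossible when the errors and the divergence are all small enough [5, Remark 2].

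Here, we ask which growth laws occur when Willie is the stronger receiver and the errors and the divergence $\delta$ are fixed. We are not aware of earlier work on this question, including in the survey [7]. A fixed $\delta$ limits Willie's information about the message to $\delta$ nats, and it keeps his detection error bounded away from zero. It also limits message transmission to a bounded number of bits.

For ID, the answer is a staircase. Assume that Willie's channel has linearly independent rows, that the default input has full support, and that Bob's channel is nontrivial but strictly noisier at that input. As $\delta$ increases, the optimal message length jumps from $O(\log n)$ through integer powers of $n$. Away from the jumps, laws such as $n\log n$ or $n^{3/2}$ do not occur. The position of the jump to $n^d$ grows geometrically in $d$, with a ratio given by a single-letter formula.

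The codes represent a message by a polynomial of degree $d$ in the channel inputs and bias the value of that polynomial. For $d=1$, the idea is close to the Gaussian sketches used in communication with imperfectly shared randomness [8]; see also [9]. The converse shows that every sufficiently large code has a Gaussian limit in which the messages differ only in polynomials of high degree. It adapts the regularity method of De and Servedio [10], which De, Mossel and Neeman [11] applied to non-interactive simulation. Two further steps are needed here. Stealthy encoders may be nearly singular with respect to the default input, so the Gaussian limit must be transferred to them. Also, the part that many messages have in common must be separated from the part that distinguishes them.

Section II defines the model. Section III states the results, and Section IV gives examples. Section V develops auxiliary results, which are used in Section VI to prove the main theorem. Section VII concludes.

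## II. Preliminaries

Logarithms are natural, $\Phi$ is the standard normal distribution function, and $\operatorname{clip}(t)=\min\{1,\max\{0,t\}\}$. A function on a product space is a *polynomial of degree at most $K$* if it is a sum of functions that each depend on at most $K$ positions.

### A. Channels

Write $W=W_{Y|X}$ and $V=W_{Z|X}$ for Bob's and Willie's discrete memoryless channels, and $Q_Z$ for the default distribution. Our first assumption is the following.

**(A1)** The rows of $V$ are linearly independent, and $Q_Z=PV$ for a distribution $P$ with full support.

Let $Q_Y=PW$, and delete all outputs of probability zero. Under the *default law*, the inputs are i.i.d. with distribution $P$. Norms of random variables refer to this law. Define

$$
\eta=\sup_{P'\ne P}\frac{D(P'W\|Q_Y)}{D(P'V\|Q_Z)},\qquad
\sigma^2=\sup_{P'\ne P}\frac{\chi^2(P'W\|Q_Y)}{\chi^2(P'V\|Q_Z)}.
$$

Letting $P'\to P$ shows that $\sigma^2\le\eta$. Both vanish exactly when all rows of $W$ are equal. Our second assumption says that Bob's channel is nontrivial but strictly noisier at $P$.

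**(A2)** $0<\eta<1$.

For $T\in\{X,Y,Z\}$, let $u_T$ be a vector whose entries form an orthonormal basis of the centered functions of $T$. Put

$$
B_Y=\mathbb E[u_Y(Y)u_X(X)^{\mathsf T}],\qquad B_Z=\mathbb E[u_Z(Z)u_X(X)^{\mathsf T}].
$$

If $P'=P\cdot(1+h^{\mathsf T}u_X)$, the two $\chi^2$ divergences are $|B_Yh|^2$ and $|B_Zh|^2$. Since $B_Z$ is injective by (A1), there is a matrix $A$ with

$$
B_Y=AB_Z,\qquad \|A\|=\sigma=\max_{h\neq0}\frac{|B_Yh|}{|B_Zh|}. \tag{1}
$$

For a matrix $C$ of operator norm at most one, let $\Gamma[C]$ be the Gaussian channel $g\mapsto\mathcal N(Cg,I-CC^{\mathsf T})$. It maps a standard Gaussian input to a standard Gaussian output. Applying $\Gamma[C]$ and then $\Gamma[C']$ gives $\Gamma[C'C]$.

### B. Identification codes and effective secrecy

A distribution $E$ on $\mathcal X^n$ is *$\delta$-stealthy* if $D(EV^n\|Q_Z^n)\le\delta$. An *effectively secret ID (ESID) code* is a family $\{(E_m,\mathcal D_m)\}_{m=1}^M$ of $\delta$-stealthy distributions and sets $\mathcal D_m\subseteq\mathcal Y^n$ such that

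$$
E_mW^n(\mathcal D_m)\ge1-\lambda_1,\qquad E_mW^n(\mathcal D_{m'})\le\lambda_2\quad(m\ne m').
$$

Throughout, $\lambda_1,\lambda_2>0$ are fixed with $\lambda_1+\lambda_2<1$. The largest code size is denoted by $M^*(n,\delta)$. It is finite, because the output distributions are separated in total variation.

### C. Limit schemes

A *limit scheme* uses finitely many parallel wiretap channels of two kinds.

- A *letter* is one copy of $(W,V)$, with default input $P$.
- A *Gaussian component of degree $j\ge1$* is the pair $(\Gamma[B_Y^{\otimes j}],\Gamma[B_Z^{\otimes j}])$, with a standard Gaussian default input.

The default inputs are independent. All letters are *common*, and each Gaussian component is marked either common or *private*. The scheme has *order $d$* if every private component has degree at least $d$.

The scheme also specifies a joint input law $\nu$ and a test $\varphi$, which maps Bob's outputs to an acceptance probability. Its *cost* is the divergence of Willie's output law from his default. Its first error is $e_1=1-\mathbb E\varphi$. Its second error $e_2$ is the value of $\mathbb E\varphi$ after Bob's private outputs are replaced by fresh standard Gaussians. Define

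$$
\delta_d=\inf\{\text{cost of a scheme of order }d\text{ with }e_1<\lambda_1,\ e_2<\lambda_2\}. \tag{2}
$$

Clearly, $\delta_1\le\delta_2\le\cdots$.

## III. Results

We first recall the regime of positive capacity.

**Proposition 1** ([5, Corollary 1]). *If $U-X-YZ$ is a Markov chain with $P_XV=Q_Z$ and $I(U;Y)>I(U;Z)$, then for every $\delta>0$,*

$$
\liminf_{n\to\infty}\tfrac1n\log\log M^*(n,\delta)\ge I(U;Y).
$$

Under (A1), such a $U$ exists exactly when $\eta>1$. Necessity follows by averaging over the posteriors $P_{X|U=u}$. For sufficiency, take a binary $U$ that induces a suitable posterior $P'$ with small probability. Our main result concerns $\eta<1$. Let

$$
q_i=\Phi^{-1}(1-\lambda_i),\qquad \bar q=\Phi^{-1}\Big(1-\frac{\lambda_1+\lambda_2}{2}\Big).
$$

**Theorem 1.** *Assume (A1) and (A2). For every integer $d\ge1$,*

$$
2\bar q^{\,2}\,(\sigma^{-2d}-1)\ \le\ \delta_d\ \le\ \tfrac12(q_1+q_2)^2\,\sigma^{-2d}. \tag{3}
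$$

*For fixed $\delta>0$ and $n\to\infty$, the following hold.*

1. *If $\delta>\delta_d$, then $\log M^*(n,\delta)=\Omega(n^d)$.*
2. *If $\delta<\delta_{d+1}$, then $\log M^*(n,\delta)=O(n^d)$.*
3. *If $\delta<\delta_1$, then $\log M^*(n,\delta)=O(\log n)$.*

*In particular, $\log M^*(n,\delta)=\Theta(n^d)$ whenever $\delta_d<\delta<\delta_{d+1}$.*

The proof is given in Section VI. For equal errors, the two bounds in (3) differ by a constant that does not depend on $d$.

**Corollary 1.** *Assume (A1), (A2) and $\lambda_1=\lambda_2=\lambda$, and let $c=2\,\Phi^{-1}(1-\lambda)^2$. If $d\ge1$ and*

$$
c\,\sigma^{-2d}<\delta<c\,(\sigma^{-2d-2}-1),
$$

*then $\log M^*(n,\delta)=\Theta(n^d)$. This interval is nonempty for all large $d$, and for all $d\ge1$ if $\sigma^2\le\frac12$.*

*Remark 1.* Lemma 1 below gives $D(EW^n\|Q_Y^n)\le\delta$ for every $\delta$-stealthy $E$. By Fano's inequality, a transmission code with such encoders and error probability $\lambda$ has $(1-\lambda)\log M\le\delta+\log2$ at every block length.

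*Remark 2.* Since $c\to0$ as $\lambda\to\frac12$, every $\delta>0$ permits every polynomial growth rate for some $\lambda<\frac12$. At fixed errors, (3) shows that the exponent is $\log\delta/\log\sigma^{-2}+O(1)$ as $\delta\to\infty$.

## IV. Example: Reversely Degraded Channels

Consider the second subchannel of the example in [5] on its own. Willie sees $X\in\{\pm1\}$ without noise and expects uniform bits. Bob sees $X$ through an erasure channel with erasure probability $\epsilon\in(0,1)$. Then $\eta=\sigma^2=1-\epsilon$.

The code behind the upper bound in (3) can be described informally as follows. Split the positions into $d$ blocks. A message is a normalized array of signs $a$, which defines

$$
S(x^n)=\sum_{i_1,\dots,i_d}a_{i_1\dots i_d}\,x_{i_1}\cdots x_{i_d},
$$

with one index from each block. Under the default law, $S$ is nearly standard normal. Alice reweights the inputs so that $S$ is nearly $\mathcal N(s,1)$, at cost $s^2/2$.

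Bob evaluates the polynomial of his own message, with erasures replaced by zero, and normalizes its variance. The result is nearly $\mathcal N(\sigma^ds,1)$ if the messages agree, and nearly standard normal if their arrays are almost orthogonal. There are $\exp(\Theta(n^d))$ almost orthogonal arrays.

For the value $\epsilon=0.6866$ used in [5] and $\lambda_1=\lambda_2=\frac14$, Theorem 1 gives the following.

| $\delta$ in nats | $\log M^*(n,\delta)$ |
|---|---|
| below $1.99$ | $O(\log n)$ |
| $2.91$ to $8.35$ | $\Theta(n)$ |
| $9.27$ to $28.6$ | $\Theta(n^2)$ |
| $29.6$ to $93.4$ | $\Theta(n^3)$ |

If Willie's advantage is small, large exponents appear early. For binary symmetric channels with crossover probabilities $p_Z<p_Y<\frac12$ and a uniform default, $\sigma=(1-2p_Y)/(1-2p_Z)$ and $\eta=\sigma^2$. With $p_Z=0.10$, $p_Y=0.11$ and the same errors, $\delta=1.2$ already permits $\Omega(n^5)$ bits.

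## V. Auxiliary Results

Assume (A1) and (A2) from now on. We use four known facts.

**(F1)** *Hypercontractivity* [12, Theorem 10.21]. Let $g$ be a polynomial of degree at most $K$ in independent finite random variables whose nonzero probabilities are at least $\alpha$. Then $\|g\|_p\le C(p,\alpha)^K\|g\|_2$ for $p>2$.

**(F2)** *Invariance* [13, Theorem 3.18]. Consider multilinear polynomials of bounded degree and norm in i.i.d. copies of a fixed, finitely valued, centered orthonormal vector. Suppose that the largest sum of squared coefficients involving one position tends to zero. Then replacing the vectors by standard Gaussian vectors changes the characteristic function by $o(1)$ at every point.

**(F3)** *Normal limits in Gaussian chaos* [14], [15]. A vector of multiple Wiener–Itô integrals of fixed orders is asymptotically Gaussian if its covariance converges and all nontrivial self-contractions of its kernels tend to zero in norm.

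**(F4)** *Transport inequality* [16]. Let $\gamma$ be the standard Gaussian law. Every law $\mu$ has a coupling $(G,G')$ with $\gamma$ such that $\mathbb E|G-G'|^2\le2D(\mu\|\gamma)$.

### A. Consequences of stealth

If $D(\mu\|Q)\le\delta$ and $f=d\mu/dQ$, then $\|f-\min(f,\Lambda)\|_1\le(\delta+1)/\log\Lambda$ for $\Lambda>1$, because $t\log t\ge-1$. Hence, for $|\psi|\le1$,

$$
|\mathbb E_\mu\psi|\le\Lambda\|\psi\|_{L^2(Q)}+\frac{\delta+1}{\log\Lambda}. \tag{4}
$$

Thus, bounded functions that are small under $Q$ are uniformly small under all such $\mu$.

**Lemma 1.** *Consider parallel channels with a product default input. Replace some of them by channels whose output divergence from the default is no larger, for every input law. Then the joint output divergence does not increase, for every joint input law.*

*Proof.* Replace one channel at a time. By the chain rule, the joint divergence is the divergence of all other outputs plus the conditional divergence of the output being replaced. Apply the hypothesis to the conditional law of that channel's input. ∎

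We may replace $V$ by $W$, by (A2). We may replace $\Gamma[B_Z^{\otimes j}]$ by $\Gamma[B_Y^{\otimes j}]$, by (1) and data processing.

**Lemma 2.** *For all $\delta,\varepsilon>0$, there is a $K$ with the following property. For every $n$ and $\mathcal D\subseteq\mathcal Y^n$, some polynomial $g$ of degree at most $K$ with $\|g\|_2\le1$ satisfies*

$$
\big|EW^n(\mathcal D)-\mathbb E_{EW^n}\operatorname{clip}(g)\big|\le\varepsilon
$$

*for all $\delta$-stealthy $E$.*

*Proof.* By (A1), the bound $D\le\chi^2$ and Pinsker's inequality, there is a $C$ with $D(P'\|P)\le C\,D(P'V\|Q_Z)$ for all $P'$. Choose $t\in(0,1)$ with $tC+\eta\le1$.

Let $Y^+$ equal $X$ with probability $t$ and $Y$ otherwise, with a flag indicating the case. Then $X-Y^+-Y$ is a Markov chain. The channel to $Y^+$ has output divergence

$$
tD(P'\|P)+(1-t)D(P'W\|Q_Y)\le D(P'V\|Q_Z).
$$

By Lemma 1, the law of $(Y^+)^n$ under $E$ has divergence at most $\delta$ from its default. Call its density $f^+$.

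The maximal correlation $\rho$ of $Y^+$ and $Y$ is less than one. Otherwise, some nonconstant function of $Y$ would be a function of $Y^+$, and hence of $X$. Conditioning $P$ on one value of this function would give $D(P'W\|Q_Y)=D(P'\|P)\ge D(P'V\|Q_Z)$, contradicting $\eta<1$.

The density of $EW^n$ is $\mathbb E[f^+|Y^n]$. It is within $(\delta+1)/\log\Lambda$ in $L^1$ of $f_1=\mathbb E[\min(f^+,\Lambda)|Y^n]$. Conditional expectation acts separately on each position. Therefore, in the orthogonal decomposition by degree, the degree-$j$ part of $f_1$ has norm at most $\Lambda\rho^j$.

Let $\psi(y^n)$ be the probability of landing in $\mathcal D$ after each position is independently resampled from $Q_Y$ with probability $1-\theta$. This operation multiplies the degree-$j$ part of $\mathbb 1_{\mathcal D}$ by $\theta^j$. Let $g$ be the part of $\psi$ of degree at most $K$. Since $0\le\psi\le1$,

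$$
\big|\mathbb E f_1\,(\mathbb 1_{\mathcal D}-\operatorname{clip}g)\big|
\le\Lambda\sum_{j\ge1}\rho^j(1-\theta^j)+\Lambda\theta^K.
$$

Choose $\Lambda$ large, then $\theta$ close to one, and then $K$ large. ∎

A stealthy input need not have bounded divergence from $P^n$. Nevertheless, polynomials cannot become large under it.

**Lemma 3.** *Let $E_n$ be $\delta$-stealthy, and let $g_n$ be polynomials on $\mathcal X^n$ of bounded degree. If $\|g_n\|_2$ is bounded, then $g_n$ is tight under $E_n$. If $\|g_n\|_2\to0$, then $g_n\to0$ in probability under $E_n$.*

*Proof.* By (A1), every centered function of $X$ is the conditional expectation of a centered function of $Z$. Substituting these functions at every position gives a polynomial $\tilde g_n$ of no larger degree with

$$
\mathbb E[\tilde g_n(Z^n)|X^n=x^n]=g_n(x^n),\qquad \|\tilde g_n\|_2\le C\|g_n\|_2,
$$

where $C$ depends only on the channel and the degree bound. By Chebyshev's inequality and (4), $\tilde g_n$ is tight under $E_nV^n$.

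Given $x^n$, the outputs are independent, and the second moment of $\tilde g_n$ is at least $g_n(x^n)^2$. By (F1) and the Paley–Zygmund inequality, $|\tilde g_n|\ge|g_n(x^n)|/2$ with conditional probability at least some constant $c_0>0$. Thus

$$
c_0\,E_n(|g_n|\ge t)\le E_nV^n(|\tilde g_n|\ge t/2),
$$

which proves tightness. For the second claim, apply the first to $g_n/\|g_n\|_2$. ∎

### B. Gaussian limits

Fix $L$, and let $I_1,\dots,I_L$ be disjoint blocks of positions, which may depend on $n$. For nonempty $\beta\subseteq[L]$, a *tensor of shape $\beta$* is a real array $a$ indexed by $\prod_{b\in\beta}I_b$. We use the Euclidean inner product and regard tensors of different shapes as orthogonal. Put

$$
S_T(a)=\sum_{i}a_i\bigotimes_{b\in\beta}u_T(T_{i_b}),\qquad T\in\{X,Y,Z\}.
$$

For $|\beta|=1$, let $\|a\|_*$ be the largest absolute entry of $a$. For $|\beta|\ge2$, let it be the largest operator norm of a matrix obtained by splitting $\beta$ into two nonempty parts. A bounded sequence of tensors is *regular* if $\|a\|_*\to0$.

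Given a tuple $J$ of $k$ distinct positions and tensors $a_1,\dots,a_r$ of fixed shapes, write

$$
\xi_T=(T_J,S_T(a_1),\dots,S_T(a_r)).
$$

A *polynomial in $\xi_T$* is a polynomial in the vector arguments whose coefficients may depend on $T_J$.

**Lemma 4.** *Let $a_1,\dots,a_r$ be regular sequences with converging inner products, and consider the default law.*

*(a) The triple $(\xi_X,\xi_Y,\xi_Z)$ converges in law, with all moments. In the limit, the vector arguments are centered, jointly Gaussian and independent of the letters. Different shapes are independent. For a common shape $\beta$, the cross-covariance of $S_T(a_s)$ and $S_{T'}(a_{s'})$ is*

$$
\lim\langle a_s,a_{s'}\rangle\,\big(\mathbb E[u_Tu_{T'}^{\mathsf T}]\big)^{\otimes|\beta|}.
$$

*(b) Suppose that the tensors are orthonormal in the limit, so that the limit consists of the letters and Gaussian components of Section II-C. Let $T,T'\in\{X,Y,Z\}$ be distinct. Let $F$ be a polynomial or a bounded continuous function of $\xi_T$, and let $\tilde F$ be its conditional expectation given $\xi_{T'}$ in the limit. Then*

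$$
\big\|\mathbb E[F(\xi_T)\mid T'^{\,n}]-\tilde F(\xi_{T'})\big\|_2\to0.
$$

*Proof.* (a) The entries of $a_s$ that involve a given position have Euclidean norm at most $\|a_s\|_*$. We may therefore delete the entries that involve $J$, which makes the vector arguments independent of the letters. For the same reason, (F2) applies to every linear combination of their coordinates, written in an orthonormal basis of the centered functions of $(X,Y,Z)$.

After the Gaussian replacement, each coordinate in this basis is a multiple Wiener–Itô integral. Because the blocks are disjoint, a nontrivial self-contraction of its symmetrized kernel is a bounded combination of rearrangements of matrices $CC^{\mathsf T}$, where $C$ is obtained by splitting the shape of $a_s$. Their Euclidean norms are at most $\|a_s\|_*\|a_s\|\to0$. Now (F3) and the Cramér–Wold theorem give convergence in law. The covariances follow by expanding the sums, and (F1) gives convergence of moments.

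(b) Let $\hat T^n$ be a conditionally independent copy of $T^n$ given $T'^{\,n}$. The squared norm in question equals

$$
\mathbb E\big[(F(\xi_T)-\tilde F(\xi_{T'}))\,(F(\xi_{\hat T})-\tilde F(\xi_{T'}))\big]. \tag{5}
$$

The proof of (a) also applies to $(T,\hat T,T')$, and $\tilde F$ is again a polynomial or bounded and continuous. So (5) converges to its value in the limit.

With $C=\mathbb E[u_Tu_{T'}^{\mathsf T}]$, the cross-covariance of $u_T(T)$ and $u_T(\hat T)$ is $CC^{\mathsf T}$. Since $(CC^{\mathsf T})^{\otimes j}=C^{\otimes j}(C^{\otimes j})^{\mathsf T}$, the limits of $\xi_T$ and $\xi_{\hat T}$ are conditionally independent given that of $\xi_{T'}$. Hence (5) tends to zero. ∎

**Lemma 5.** *Let the tensors be regular and orthonormal in the limit, and let $E_n$ be $\delta$-stealthy. Along a subsequence, the law of $\xi_X$ under $E_n$ converges to some $\nu$. The laws of $\xi_Y$ and $\xi_Z$ converge to the outputs of the corresponding letters and Gaussian components under $\nu$. Both outputs have divergence at most $\delta$ from their defaults.*

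*Proof.* Lemma 3 gives tightness of $\xi_X$, and hence $\nu$. For $T\in\{Y,Z\}$ and a polynomial $F$, the difference

$$
\mathbb E[F(\xi_T)\mid X^n=x^n]-\tilde F(\xi_X(x^n))
$$

is a polynomial in $x^n$ of bounded degree. By Lemmas 4(b) and 3, it tends to zero in probability under $E_n$.

Thus the conditional moments of $\xi_T$ approach those of the limit channel at input $\xi_X$. That channel has continuous moments, and its transition laws are determined by their moments. The method of moments therefore applies uniformly over compact sets of inputs. By tightness, the same difference tends to zero in probability for every bounded continuous $F$. Taking expectations proves convergence of the output laws.

The divergence bounds follow from Lemma 1, data processing and lower semicontinuity. ∎

### C. Regularity

A *block polynomial* is a constant plus a sum of coordinates of vectors $S_Y(a)$. A *template* $\mathcal T$ consists of a number $k$, shapes $\beta_1,\dots,\beta_r$, and a polynomial $F$ in $\xi_Y$ with rational coefficients. There are countably many templates.

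Fix $\varepsilon_1>0$. A block polynomial $g$ *fits* $(\mathcal T,\tau)$ if $\|g-F(\xi_Y)\|_2\le\varepsilon_1$ for some $J$ and some tensors of the prescribed shapes with $\|a_s\|\le1$ and $\|a_s\|_*\le\tau$. The next lemma is a qualitative form of the decomposition in [10].

**Lemma 6.** *Fix $L$ and $\varepsilon_1$, and assign a number $\tau(\mathcal T)>0$ to every template. There is a finite set of templates such that every block polynomial with $\|g\|_2\le1$, for any $n$ and any blocks, fits $(\mathcal T,\tau(\mathcal T))$ for some $\mathcal T$ in this set.*

*Proof.* Otherwise, enumerate the templates and choose $g_i$ that fits none of the first $i$. Take limits in $i$ along a free ultrafilter. Bounded sequences of tensors of shape $\beta$, modulo those whose norm tends to zero, form a Hilbert space $\mathcal H_\beta$, the ultraproduct.

For $|\beta|=1$, let $\mathcal K_\beta$ be the closed span of the sequences of standard basis vectors. For $|\beta|\ge2$, let it be the closed span of the products of two bounded sequences whose shapes split $\beta$. The number $\|a\|_*$ is the largest absolute inner product of $a$ with a basis vector or a unit product, respectively. Hence $\mathcal R_\beta=\mathcal K_\beta^\perp$ consists exactly of the regular sequences.

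Decompose $\mathcal H_\beta=\mathcal R_\beta\oplus\mathcal K_\beta$ and use induction on $|\beta|$. Every element of $\mathcal H_\beta$ is then a norm limit of finite linear combinations of products whose factors are regular sequences or basis vectors.

For disjoint shapes, $S_Y(a\otimes a')=S_Y(a)\otimes S_Y(a')$ up to the order of the factors. A basis vector gives $u_Y$ at a single position. Each coordinate of $S_Y(a)$ has norm $\|a\|$.

Apply the approximation to the finitely many coefficient tensors of $g_i$, and take the limit of its constant term. Collect the distinct sequences of positions in $J$, rescale the regular factors, and round the coefficients. This gives one template and regular tensors with $\lim\|g_i-F(\xi_Y)\|_2<\varepsilon_1$. Infinitely many $g_i$ then fit that template, a contradiction. ∎

## VI. Proof of Theorem 1

### A. The thresholds

Let $h$ attain the maximum in (1). Feed one private component of degree $d$ with a standard Gaussian shifted along $h^{\otimes d}$. Both outputs are shifted standard Gaussians. If Bob's shift has length $t$, the cost is

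$$
\tfrac12t^2\sigma^{-2d}. \tag{6}
$$

For $t>q_1+q_2$, a threshold test has $e_1<\lambda_1$ and $e_2<\lambda_2$. This proves the upper bound in (3).

For the lower bound, take a scheme of order $d$ with finite cost $\kappa$, and put $\rho=\sigma^d$. Let $O$ denote Bob's common outputs and $G$ Willie's private outputs. By Lemma 1 and the chain rule,

$$
\mathbb E\,D(P_{G|O}\|\gamma)\le\kappa.
$$

By (1), Bob's private outputs can be generated from $G$ by applying $\Gamma[\rho I]$ and then a further channel of the form $\Gamma[C]$. This preserves their joint law with $O$. Replacing $G$ by a standard Gaussian $G'$ independent of $O$ produces the experiment that defines $e_2$.

The outputs of $\Gamma[\rho I]$ at inputs $g$ and $g'$ have total variation distance

$$
2\Phi\Big(\frac{\rho\,|g-g'|}{2\sqrt{1-\rho^2}}\Big)-1,
$$

which is increasing and concave in $|g-g'|^2$. Apply (F4) for each value of $O$, and then Jensen's inequality. We obtain

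$$
1-e_1-e_2\le2\Phi\Big(\frac{\rho\sqrt{2\kappa}}{2\sqrt{1-\rho^2}}\Big)-1.
$$

Since $1-\lambda_1-\lambda_2=2\Phi(\bar q)-1$, every scheme in (2) has $\kappa\ge2\bar q^{\,2}(\rho^{-2}-1)$. This completes the proof of (3).

The converse also needs the thresholds to be stable under small changes of the errors.

**Lemma 7.** *Suppose that for every $\varepsilon>0$, some scheme of order $d$ has cost at most $\delta$ and $e_i\le\lambda_i+\varepsilon$ for $i=1,2$. Then $\delta_d\le\delta$.*

*Proof.* Fix $t>0$ and append an independent private component with cost (6). It gives Bob a statistic with law $\mathcal N(t,1)$ in the first experiment and $\mathcal N(0,1)$ in the second. He accepts if it exceeds $a$, rejects if it is below $-b$, and otherwise uses the old test.

Write $\bar\Phi=1-\Phi$, and choose $a,b>0$ with $\bar\Phi(a)=\lambda_2\bar\Phi(b)/2$. The new errors satisfy

$$
e_1'\le\lambda_1+\varepsilon-\lambda_1\bar\Phi(a-t)+\bar\Phi(b),\qquad
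e_2'\le\lambda_2+\varepsilon-\tfrac12\lambda_2\bar\Phi(b).
$$

Because $\bar\Phi(a-t)/\bar\Phi(a)\to\infty$, we can fix $a$ and $b$ so large that $\lambda_1\bar\Phi(a-t)>\bar\Phi(b)$. For small $\varepsilon$, both errors are then below their targets. Hence $\delta_d\le\delta+t^2\sigma^{-2d}/2$, and we let $t\to0$. ∎

### B. Achievability

Let $\delta>\delta_d$. Take a scheme of order $d$ with cost below $\delta$ and $e_i<\lambda_i$.

*Smoothing.* We may assume that $\varphi$ is continuous and that $\nu$ has a bounded continuous density $f$ with respect to the default input. This takes three steps.

First, apply $\Gamma[\theta I]$ with $\theta<1$ to all Gaussian inputs, so that $\nu$ has a density. This is equivalent to applying $\Gamma[\theta I]$ to the Gaussian outputs, so the cost does not increase. Bob's original output has a density by Lemma 1. His new output therefore converges to it in total variation as $\theta\to1$.

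Second, condition $\nu$ on a set of probability $1-t$ on which its density is bounded. The cost $\kappa$ becomes at most $(\kappa+H_2(t))/(1-t)$, where $H_2$ is the binary entropy. The errors change by at most $t$.

Third, approximate the density and the test in $L^1$ by uniformly bounded continuous functions, and renormalize. The errors and the cost are continuous under this approximation.

*Choice of tensors.* Reserve positions $J$ for the letters. Give each Gaussian component of degree $j$ its own $j$ blocks of size $N=\Theta(n)$. Consider a tensor on these blocks with independent uniform entries $\pm N^{-j/2}$.

For $j\ge2$, every matrix $C$ obtained by splitting its shape has at least $N$ rows and $N$ columns. Expanding the trace gives $\mathbb E\operatorname{tr}[(CC^{\mathsf T})^2]\le2/N$. Hence at least half of all these tensors satisfy

$$
\|a\|_*^4\le2^{j+2}/N. \tag{7}
$$

For $j=1$, all of them do.

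Fix $\varepsilon>0$. By Hoeffding's inequality, at most a fraction $2\exp(-\varepsilon^2N^j/2)$ of the tensors have absolute inner product above $\varepsilon$ with a given one. Greedy selection gives, for each private component, at least

$$
M=\big\lfloor\tfrac14\exp(\varepsilon^2N^d/2)\big\rfloor
$$

tensors that satisfy (7) and have pairwise inner products in $[-\varepsilon,\varepsilon]$. Assign one to each message. For each common Gaussian component, use one tensor satisfying (7) for all messages. Denote the resulting statistics of message $m$ by $\xi^m_T$.

*The code.* Let

$$
E_m(x^n)=\frac{P^n(x^n)\,f(\xi_X^m(x^n))}{\mathbb E f(\xi_X^m)}.
$$

Bob accepts $m'$ with probability $\varphi(\xi_Y^{m'})$. Lemma 4 applies to every sequence of messages, so the limits below are uniform in $m$ and $m'$.

The denominator tends to one. The acceptance probability for $m'=m$ tends to $1-e_1$. For $m'\ne m$, every limit point is a fixed continuous function of the inner products of the private tensors. This function equals $e_2$ when the inner products vanish, so it stays below $\lambda_2$ if $\varepsilon$ is small.

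Up to normalization, the density of $E_mV^n$ is $\mathbb E[f(\xi^m_X)|Z^n]$. By Lemma 4(b), it approaches $\tilde f(\xi_Z^m)$ in $L^2$, where $\tilde f$ is Willie's density in the scheme. These densities are uniformly bounded. Thus $D(E_mV^n\|Q_Z^n)$ converges to the cost, which is below $\delta$.

Finally, Bob needs no randomness of his own. A constant number of additional positions with inputs drawn from $P$ provide independent outputs with arbitrarily small atoms. He uses them to approximate the acceptance probabilities by decision sets. This proves part 1.

### C. Converse

Let $d\ge0$, and put $\ell(n)=n^d$ for $d\ge1$ and $\ell(n)=\log n$ for $d=0$. Suppose that $\log M^*(n,\delta)$ is not $O(\ell(n))$. We show that $\delta_{d+1}\le\delta$, which proves parts 2 and 3. Fix $\varepsilon>0$ and an optimal code for each $n$.

*Step 1: Polynomial tests.* By Lemma 2, replace each $\mathcal D_m$ by a test $\operatorname{clip}(g_m)$, where $g_m$ has degree at most $K$. By Lemma 1 and (4), choose $\varepsilon_1$ so that changing a test by at most $2\varepsilon_1$ in $L^2$ changes its acceptance probability under every $\delta$-stealthy input by at most $\varepsilon$.

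Choose $L\ge2K^2/\varepsilon_1^2$, and assign the positions independently and uniformly to $L$ blocks. In the orthogonal expansion of $g_m$, delete the monomials that have two positions in one block. The expected squared norm of the deleted part is at most $K^2/L$.

For some partition, at least half of the messages therefore lose at most $\varepsilon_1$ in norm. Keep these messages. Their polynomials are now block polynomials.

*Step 2: Many messages with the same low-degree part.* Let $N_n(\mathcal T,\tau)$ count the retained messages whose polynomial fits $(\mathcal T,\tau)$. Suppose that every template had some $\tau(\mathcal T)$ with $N_n(\mathcal T,\tau(\mathcal T))\le e^{O(\ell(n))}$. Lemma 6 would then give $\log M^*=O(\ell(n))$. Hence there is one template $\mathcal T=(k,\beta_1,\dots,\beta_r,F)$ for which this bound fails for every $\tau>0$.

Call $s$ *low* if $|\beta_s|\le d$. There are at most $n^k$ choices of $J$. For a low $s$, the unit ball of tensors is covered by $(3i)^{n^d}$ balls of radius $1/i$. For each fixed $i$, this gives $e^{O(\ell(n))}$ classes in total.

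By the pigeonhole principle, for every $i$ there are a block length $n_i\ge i$ and $i$ distinct messages, labeled $1,\dots,i$, with the following properties. They fit $(\mathcal T,1/i)$ with the same $J$, and their low tensors differ by at most $2/i$. Let $a_s^m$ be the tensors of message $m$, and put

$$
\varphi_m=\operatorname{clip}F\big(Y_J,S_Y(a_1^m),\dots,S_Y(a_r^m)\big).
$$

By Step 1, these tests satisfy

$$
\mathbb E_{E_mW^n}\varphi_m\ge1-\lambda_1-2\varepsilon,\qquad
\mathbb E_{E_mW^n}\varphi_{m'}\le\lambda_2+2\varepsilon\quad(m\ne m'). \tag{8}
$$

*Step 3: The common part.* Let $i\to\infty$ along a free ultrafilter. Any countable family of such limits is attained along an ordinary subsequence, so Lemmas 4 and 5 remain applicable. For each $m$ and $s$, the sequence $a_s^m$ defines a vector $v_s^m$ in the Hilbert space $\mathcal R_{\beta_s}$ from the proof of Lemma 6.

Pass to a subsequence of the labels $m$ such that each $v_s^m$ converges weakly to some $v_s$. We may also assume that the Gram matrix of the vectors $w_s^m=v_s^m-v_s$, $s\le r$, converges. For low $s$, we have $w_s^m=0$.

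Choose an orthonormal basis of $\mathcal S=\operatorname{span}\{v_1,\dots,v_r\}$, separately in each shape. Let $\zeta$ consist of $Y_J$ and the statistics $S_Y$ of this basis. In the limit of Lemma 4, each $S_Y(v_s)$ is a linear function of $\zeta$. Let $(G_s')_s$ be an independent Gaussian family with the limiting covariance of $(S_Y(w_s^m))_s$, and define the continuous function

$$
\varphi_\infty(\zeta)=\mathbb E_{G'}\operatorname{clip}F\big(Y_J,(S_Y(v_s)+G_s')_s\big).
$$

We claim that, for all large $m$,

$$
\lim_i\mathbb E_{E_mW^n}\varphi_\infty(\zeta)\le\lambda_2+3\varepsilon. \tag{9}
$$

Put $\Delta_m=\varphi_m-\varphi_\infty(\zeta)$. Fix $m$ and let $m'\to\infty$. Since $w_s^{m'}$ tends weakly to zero, the Gaussian family $(S_Y(w_s^{m'}))_s$ becomes independent of $\zeta$ and $(S_Y(v_s^m))_s$, and its law tends to that of $G'$. By Lemma 4(a) and the definition of $\varphi_\infty$,

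$$
\lim_{m'\to\infty}\lim_i\mathbb E_{Q_Y^n}[\Delta_m\Delta_{m'}]=0.
$$

For any $N$, we can therefore choose $m_1<\dots<m_N$ successively so that the limiting inner products of the $\Delta_{m_l}$ are pairwise at most $1/N$. Their average then has limiting squared norm at most $2/N$. For large $N$, (4) bounds its expectation under every $E_mW^n$ by $\varepsilon$ in absolute value. For $m>m_N$, averaging the second inequality of (8) over $m'=m_1,\dots,m_N$ proves (9).

*Step 4: The limit scheme.* Let $\Pi$ be the orthogonal projection onto $\mathcal S$, and fix $m>m_N$. Extend the basis of $\mathcal S$ by an orthonormal basis of the span of the vectors $(I-\Pi)v_s^m$, again separately in each shape. Mark the old basis vectors common and the new ones private. Since $(I-\Pi)v_s^m=0$ for low $s$, all private components have degree at least $d+1$.

Apply Lemma 5 to $E_m$, the positions $J$ and this basis. It gives an input law $\nu$ of cost at most $\delta$. Each $v_s^m$ is a linear combination of the basis vectors, so $\varphi_m$ defines a continuous test of Bob's outputs. At finite $i$, this test differs from $\varphi_m$ by $o(1)$ in $L^2$, which is negligible by (4). Thus (8) gives $e_1\le\lambda_1+2\varepsilon$.

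Let $\bar\varphi_m(\zeta)$ be the average of this test over fresh private Gaussians, so that $e_2=\mathbb E\bar\varphi_m(\zeta)$. Since $\Pi$ has finite rank, weak convergence implies

$$
\Pi v_s^m\to v_s,\qquad (I-\Pi)v_s^m-w_s^m\to0
$$

in norm as $m\to\infty$. Hence $\bar\varphi_m\to\varphi_\infty$ pointwise, and also in $L^2$ of the default law. By Lemma 5, Bob's output in the scheme has divergence at most $\delta$ for every $m$. So (4) and (9) give $e_2\le\lambda_2+4\varepsilon$ for large $m$.

We have obtained a scheme of order $d+1$ with cost at most $\delta$ and errors at most $\lambda_1+4\varepsilon$ and $\lambda_2+4\varepsilon$. Since $\varepsilon$ was arbitrary, Lemma 7 gives $\delta_{d+1}\le\delta$. This completes the proof of Theorem 1. ∎

## VII. Conclusion

Under (A1), Proposition 1 and Theorem 1 describe ESID codes on both sides of $\eta=1$. For $\eta>1$, the message length grows exponentially. For $0<\eta<1$ and $\delta$ away from a discrete set, it is at most logarithmic or of the order of an integer power of $n$. The exponent is an integer because a code with more than $\exp(O(n^d))$ messages yields a scheme whose private components have degree at least $d+1$. Such a scheme can be reused for $\exp(\Omega(n^{d+1}))$ messages at an arbitrarily small additional cost.

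Several questions remain. Theorem 1 does not determine the growth at the thresholds or the finer behavior below $\delta_1$. Its converse uses compactness and gives no explicit constant in front of $n^d$. The critical case $\eta=1$ is not covered, and neither are defaults without full support, such as those of covert ID [17]. For eavesdropper channels with linearly dependent rows, Lemma 3 fails, since Alice can move some input statistics without being seen. Treating those channels may require a larger class of limit schemes.
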